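\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{The exact width of the second layer in noncompact uniform approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of van Nuland, every deep sigmoidal network is a uniform limit on $\R^n$ of networks with two hidden layers. We determine how narrow the second of these layers can be when the first layer and all weights are unrestricted. If the deep network has $K\geq2$ nodes in its first layer and $n\geq2$, the optimal width in the worst case is exactly
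\[
2\sum_{i=0}^{n-2}\binom{K-2}{i}.
\]
It depends neither on the remaining layers of the deep network nor, once this is high enough, on the accuracy. The approximating networks may use $\tanh$, the logistic function, softplus, ELU, GELU or Swish. For $K=n$ the width is $2^{n-1}$, whereas on compact sets it is $1$. One width serves all deep networks if and only if $n\leq2$. The lower bound also holds for ReLU, and survives any further layers of fixed size. For $\tanh$ it is attained by an explicit network with $K+2$ hidden nodes, and for other targets it holds at constant error up to a logarithmic factor.
\end{abstract}

\section{Introduction}

On a compact input space a second hidden layer has nothing to do. A wide first layer already approximates any continuous function \cite{Pinkus}, and a single node can pass the result on to the output.

For uniform approximation on all of $\R^n$ this is no longer so. Van Nuland \cite{vN} proved that, for sigmoidal activation functions and $n\geq2$, two hidden layers approximate strictly more functions than one, and that further layers add nothing. Both layers in that theorem have unbounded width. Among the open questions in \cite[Section 7]{vN} are bounds on the number of nodes per layer, and whether reduction to two layers can serve to compress deep networks.

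The second layer is therefore indispensable, but \emph{how many} nodes does it need?

We answer this exactly. The $K$ first-layer weight vectors of the network to be approximated define $K$ hyperplanes through the origin, each of which is cut into chambers by the others. For weight vectors in general position, the second layer needs one node for each chamber of a single hyperplane, and that many nodes achieve every accuracy. For the usual analytic activation functions, the largest chamber count also gives the answer for arbitrary weight vectors, up to one node.

Apart from \cite{vN}, the closest earlier work known to us concerns threshold networks, which represent piecewise constant functions exactly. Obstructions to one hidden layer, including one at infinity, are found in \cite{BKP}, and the size of representations with two hidden layers is bounded in \cite{KCB}. Approximation on $\R^n$ in integral and weighted norms is treated in \cite{NS,NWNG,WQ}. Results on minimal width \cite{CW,HS,KL}, on minimal size \cite{CWW,MP,Yarotsky} and on depth separation \cite{ES,Safran} restrict the first layer together with the others. Here the first layer is free, so the whole cost comes from the behaviour at infinity.

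\subsection{The case of too few nodes}

Take a short segment that crosses one of the hyperplanes, and translate it far into each of the $N$ chambers of that hyperplane. A deep network can compute $N$ unrelated functions on the $N$ translates. A bounded one-layer network computes the same function on all of them, up to additive constants. With $w$ nodes in the second layer, the $N$ outputs are thus controlled by $w$ real numbers, and $w\geq N$ follows unless the later layers can imitate a space-filling curve. For the usual activation functions, layers of fixed size cannot.

\subsection{The case of enough nodes}

It is less evident that this obstruction is the only one. For fixed $n$ there are about $K^{n-1}$ chambers in $\R^n$, each carrying its own limiting value, and the lower bound allows us only about $K^{n-2}$ nodes. With $w$ nodes we compute the top coefficient of an exponential in the ring $\R[t]/(t^{w+1})$. A basis theorem for products of polynomials shows that this coefficient can take any prescribed values on the chambers of $\R^n$. The remaining error is then removed by solving linear equations. Their solutions vanish at infinity, so that \cite{vN} lets us place them in the first layer.

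\section{Notation and summary of main results}

Closures of sets of functions refer to the supremum norm on $\R^n$. We write $C_0$ for the continuous functions vanishing at infinity, and $P_V$ for the orthogonal projection onto $V$. As in \cite{vN}, $\cN^1_\varphi(\R^n)$ is the span of the functions $x\mapsto\varphi(a\cdot x+b)$. It contains the constants if $\varphi\neq0$.

A \emph{head} of \emph{shape} $(w_2,\ldots,w_l)$, where $l\geq2$, is a map
\[
\Phi=T_l\circ\varphi\circ\cdots\circ T_2\circ\varphi:\R^{w_2}\to\R,
\]
with $\varphi$ acting on each coordinate, $T_i:\R^{w_i}\to\R^{w_{i+1}}$ affine, and $w_{l+1}=1$. We put
\[
\cN_\varphi(\R^n;w_2,\ldots,w_l):=\big\{\Phi\circ h~\big|~h\in\cN^1_\varphi(\R^n)^{w_2},~\Phi\text{ a head of shape }(w_2,\ldots,w_l)\big\}.
\]
These are the networks with any number of nodes in the first hidden layer and $w_i$ nodes in the $i$-th. As usual, the output bias does not count as a node.

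\begin{defn}
A function $\varphi\in C(\R)$ is \textbf{admissible} if it has affine asymptotes at $-\infty$ and $\infty$, these two lines are distinct, and $\varphi$ is definable in an o-minimal expansion of the real field. It has an \textbf{exponential tail} if $e^t$ is a locally uniform limit of functions $c\,\varphi(\alpha t+\beta)+d$.
\end{defn}

The functions $\tanh$, logistic, softplus, ELU, GELU, Swish, $\arctan$ and ReLU are admissible, as they are definable in the Pfaffian closure of the real field \cite{Speissegger}. The first six have an exponential tail. Indeed, with $\psi=\varphi-\varphi(-\infty)$ we have $\psi(\alpha t-\beta)/\psi(-\beta)\to e^t$ as $\beta\to\infty$, where $\alpha=1/\beta$ for GELU and $\alpha=1$ otherwise.

We need three facts about o-minimal structures \cite[Chapters 3 and 4]{vdD}. A definable function of one variable is piecewise constant or strictly monotone, with finitely many pieces. In a definable family of subsets of $\R$, the number of connected components is bounded. The image of a definable map $\R^d\to\R^D$ with $d<D$ is a null set.

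Let $\fS(\R^n)$ be the closed unital algebra generated by the functions $x\mapsto\tanh(a\cdot x)$. By \cite[Theorem 2.2]{vN} it is the closure of the networks with $l$ hidden layers, for every $l\geq2$ and every continuous $\varphi$ with distinct finite limits at $\pm\infty$. Our proofs use \cite[Theorem 2.1]{vN}: if $\varphi\in C(\R)$ is not affine but has affine asymptotes at $\pm\infty$, then
\begin{equation}\label{eq:C0}
C_0(\R^n)\subseteq\overline{\cN^1_\varphi(\R^n)}\qquad(n\in\N).
\end{equation}

An \emph{arrangement} is a tuple $A=(a_1,\ldots,a_K)$ of $K\geq2$ pairwise linearly independent vectors in $\R^n$. It is in \emph{general position} if any $\min(K,n)$ of them are linearly independent. We put
\[
\tau_j(x):=\tanh(a_j\cdot x),\qquad\tau:=(\tau_1,\ldots,\tau_K),\qquad\fS_A:=\big\{F\circ\tau~\big|~F\in C([-1,1]^K)\big\}.
\]
The algebra $\fS_A$ contains every network with a continuous sigmoidal activation function whose first-layer weight vectors are multiples of the $a_j$. The $\tanh$ networks with first layer $\tau$ are dense in it, by universal approximation on the cube. The union of all $\fS_A$ is dense in $\fS(\R^n)$. We want to compute
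\[
W_\varphi(A):=\inf\big\{w\in\N~\big|~\fS_A\subseteq\overline{\cN_\varphi(\R^n;w)}\big\}.
\]

\begin{thm}\label{thm:main}
Let $\varphi$ be admissible with an exponential tail. Every arrangement $A$ of $K$ vectors in $\R^n$ satisfies
\begin{equation}\label{eq:main}
W_\varphi(A)\leq2\sum_{i=0}^{n-2}\binom{K-2}{i},
\end{equation}
with equality if $A$ is in general position.
\end{thm}

Let $H_j:=a_j^\perp$, and let $N(A)$ be the maximum over $j$ of the number of connected components of $H_j\setminus\bigcup_{i\neq j}H_i$. In general position, $N(A)$ is the right-hand side of \eqref{eq:main}. The lower bound in Theorem \ref{thm:main} is therefore a special case of the next result.

\begin{thm}\label{thm:general}
Let $A$ be any arrangement.
\begin{enumerate}
\item There is an $f\in\fS_A$ such that $f\notin\overline{\cN_\varphi(\R^n;w_2,\ldots,w_l)}$ for every admissible $\varphi$ and every shape with $w_2<N(A)$.
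\item If $\varphi$ is admissible and real analytic, and one of its asymptotes is horizontal, then
\[
N(A)\leq W_\varphi(A)\leq N(A)+1.
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:dimension}
Let $\varphi$ be admissible with an exponential tail. The least $w$ such that $\fS(\R^n)\subseteq\overline{\cN_\varphi(\R^n;w)}$ is $1$ for $n=1$ and $2$ for $n=2$. For $n\geq3$, no shape satisfies $\fS(\R^n)\subseteq\overline{\cN_\varphi(\R^n;w_2,\ldots,w_l)}$.
\end{cor}
\begin{proof}
The right-hand side of \eqref{eq:main} equals $2$ if $n=2$, and is unbounded in $K$ if $n\geq3$. These cases thus follow from the two theorems. Any $f\in\fS(\R)$ is a linear combination of $1$, $\tanh$ and an element of $C_0(\R)$. It lies in $\overline{\cN^1_\varphi(\R)}$ by the proof of Lemma \ref{lem:cost}, and it is the uniform limit of $(e^{\delta f}-1)/\delta$ as $\delta\to0$.
\end{proof}

The function in Theorem \ref{thm:general} is complicated, and its distance from the narrow networks may be small. For $\tanh$, either drawback can be removed.

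\begin{thm}\label{thm:tanh}
Let $A$ be any arrangement, and $N=N(A)$.
\begin{enumerate}
\item The network
\[
f(x)=\tanh\Big(\tanh\Big(\sum_{j=1}^K2^{-j}\tanh(a_j\cdot x)\Big)\Big)
\]
does not lie in $\overline{\cN_{\tanh}(\R^n;w)}$ for any $w<N$.
\item There is an $f\in\fS_A$ with $\|f\|_\infty=1$ such that $\|f-g\|_\infty\geq1$ for all $g\in\cN_{\tanh}(\R^n;w)$ and all $w<N/\log_2(4eN)$.
\end{enumerate}
\end{thm}

In particular, there is a network on $\R^n$ with hidden layers of widths $n,1,1$ whose reduction to two layers, at arbitrary accuracy, takes exactly $2^{n-1}$ nodes in the second layer. In Section \ref{sct:third} we show that about $n$ nodes suffice if a third layer may grow with the accuracy.

\section{Values of networks at infinity}

We fix an arrangement $A$ and let $X$ be the closure of $\tau(\R^n)$ in $[-1,1]^K$. The map $F\mapsto F\circ\tau$ identifies $C(X)$ isometrically with $\fS_A$. In this section we divide $X$ into faces and show how functions can be built one family of faces at a time.

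A \emph{flat} is an intersection of some of the $H_j$, the empty intersection being $\R^n$. For a flat $V$ put $J(V):=\{j\mid a_j\perp V\}$, so that the $a_j$ with $j\in J(V)$ span $V^\perp$. A \emph{chamber} of $V$ is a vector of nonzero signs $s=(\sgn(a_j\cdot v))_{j\notin J(V)}$ with $v\in V$, and we then say that $v$ \emph{represents} $s$. The representatives of $s$ form an open subset of $V$. We denote the set of chambers by $\Sigma(V)$, so $N(A)=\max_j\#\Sigma(H_j)$.

If $V\subseteq H_j$, moving $v$ slightly within $H_j$ shows that each chamber of $V$ is the restriction of a chamber of $H_j$. Hence
\begin{equation}\label{eq:chambers}
\#\Sigma(V)\leq N(A)\qquad(V\neq\R^n).
\end{equation}
For $d\geq0$ put $R(0,d):=1$ and $R(k,d):=2\sum_{i=0}^{d-1}\binom{k-1}{i}$ for $k\geq1$. By the theorem of Schl\"afli and Cover \cite{Cover}, $k$ linear functionals on a $d$-dimensional space realise at most $R(k,d)$ vectors of nonzero signs, with equality in general position. Thus
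\begin{equation}\label{eq:Cover}
N(A)\leq R(K-1,n-1)=2\sum_{i=0}^{n-2}\binom{K-2}{i},
\end{equation}
with equality if $A$ is in general position.

For $s\in\Sigma(V)$ and $y\in V^\perp$, let $[V,s,y]\in[-1,1]^K$ have $j$-th coordinate $\tau_j(y)$ if $j\in J(V)$, and $s_j$ otherwise. This point determines $V$, $s$ and $y$. It belongs to $X$, because for $v$ representing $s$ we have
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\tau(tv+y)=[V,s,y],\qquad\text{locally uniformly in }y.
\end{equation}
The points with given $V$ and $s$ form a \emph{face} of $V$. For $f\in\fS_A$ we write $f_{V,s}(y):=f([V,s,y])$. The faces of $\R^n$ are the single points of $\Sigma(\R^n)\subseteq X$.

By Tietze's theorem, the functions $f_{V,s}$ ($s\in\Sigma(V)$) can be prescribed to be any continuous functions on a given compact subset of $V^\perp$, with $\|f\|_\infty$ equal to the largest of their norms.

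\begin{lem}\label{lem:faces}
Every point of $X$ lies on a face. Moreover, the following hold for every flat $V$.
\begin{enumerate}
\item If $g\in C_0(V^\perp)$, then $g\circ P_{V^\perp}\in\fS_A$. Its value at $[V',s,y]$ is $g(P_{V^\perp}y)$ if $V'\subseteq V$, and $0$ otherwise.
\item If $f\in\fS_A$ vanishes on the faces of all flats $V'\supsetneq V$, then $f_{V,s}\in C_0(V^\perp)$ for all $s\in\Sigma(V)$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose $\tau(x_k)\to\xi$. Put $J:=\{j\mid|\xi_j|<1\}$ and $V':=\bigcap_{j\in J}H_j$. As $a_j\cdot x_k$ converges for $j\in J$, the projections $P_{V'^\perp}x_k$ converge to some $y$. It follows that $J(V')=J$. For $j\notin J$ we have $\xi_j\,a_j\cdot P_{V'}x_k\to\infty$. Hence $s:=(\xi_j)_{j\notin J}$ is a chamber of $V'$, and $\xi=[V',s,y]$.

Keep this sequence. If $V'\subseteq V$, then $P_{V^\perp}x_k\to P_{V^\perp}y$. If not, some $j\in J(V)$ lies outside $J$, so $\|P_{V^\perp}x_k\|\to\infty$. In both cases $g(P_{V^\perp}x_k)$ tends to the value stated in 1. This value depends only on $\xi$, and is therefore continuous in $\xi$ by a diagonal argument.

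For 2, let $\|y_k\|\to\infty$ in $V^\perp$. Any accumulation point $[V',s',y']$ of $[V,s,y_k]$ has $J(V')\subsetneq J(V)$, so $f$ vanishes there. Since $X$ is compact, $f_{V,s}(y_k)\to0$.
\end{proof}

Let $\cM\subseteq\fS_A$ be the span of $1$, the $\tau_j$, and all $g\circ P_{V^\perp}$ with $V\neq\R^n$ a flat and $g\in C_0(V^\perp)$. We say that $B:\R^k\to\R$ \emph{costs $w$ nodes} if it is a locally uniform limit of functions $c_0+\sum_{q=1}^wc_q\,\varphi\circ L_q$ with $L_q:\R^k\to\R$ affine. This property passes to locally uniform limits.

\begin{lem}\label{lem:cost}
Let $\varphi$ be admissible. Then $\cM\subseteq\overline{\cN^1_\varphi(\R^n)}$. If $B$ costs $w$ nodes and $h\in\cM^k$, then $B\circ h\in\overline{\cN_\varphi(\R^n;w)}$.
\end{lem}
\begin{proof}
Put $\chi(t):=\varphi(t+1)-\varphi(t)$ if the asymptotes have different slopes, and $\chi(t):=\varphi(2t)-2\varphi(t)$ otherwise. Then $\chi$ has distinct finite limits at $\pm\infty$, so $\tanh-c\chi-d\in C_0(\R)$ for suitable $c,d$. The first claim now follows from \eqref{eq:C0} by composition with linear maps. The second follows because $h$ is bounded and $\varphi$ is uniformly continuous.
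\end{proof}

Call $\cU\subseteq\fS_A$ \emph{adjustable} if, for every $u\in\cU$, every flat $V\neq\R^n$ and all $g_s\in C_0(V^\perp)$ ($s\in\Sigma(V)$), there is a $u'\in\cU$ such that $u'_{V,s}=u_{V,s}+g_s$ for all $s$, and $u'=u$ on the faces of all flats $V'\not\subseteq V$.

\begin{prop}\label{prop:adjust}
If $\cU$ is adjustable, then it contains every $f\in\fS_A$ that agrees on $\Sigma(\R^n)$ with some element of $\cU$.
\end{prop}
\begin{proof}
List the flats as $V_0=\R^n,V_1,V_2,\ldots$ in order of nonincreasing dimension. Suppose that $u\in\cU$ agrees with $f$ on the faces of $V_0,\ldots,V_{i-1}$. These include all flats strictly containing $V_i$, so $g_s:=(f-u)_{V_i,s}\in C_0(V_i^\perp)$ by Lemma \ref{lem:faces}. None of them is contained in $V_i$. The corresponding $u'$ therefore agrees with $f$ on the faces of $V_0,\ldots,V_i$. After finitely many steps we have agreement on $X$.
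\end{proof}

\section{Second layers with fewer nodes than chambers}

This section proves the first part of Theorem \ref{thm:general}, and then Theorem \ref{thm:tanh}. Both rest on the following lemma, in which the map $r$ does not depend on the chamber.

\begin{lem}\label{lem:shared}
Let $\varphi$ be admissible, let $f\in\fS_A$, and let $\Phi\circ h\in\cN_\varphi(\R^n;w_2,\ldots,w_l)$ satisfy $\|f-\Phi\circ h\|_\infty<\epsilon$. Let $V$ be a flat and $Y\subseteq V^\perp$ compact. There are a continuous map $r:V^\perp\to\R^{w_2}$ and affine maps $L_s:V^\perp\to\R^{w_2}$ such that
\[
\big|f_{V,s}(y)-\Phi\big(r(y)+L_s(y)\big)\big|<\epsilon\qquad(y\in Y,~s\in\Sigma(V)).
\]
If $\varphi$ is bounded, the $L_s$ can be taken constant.
\end{lem}
\begin{proof}
Write $h(x)=\sum_kc_k\varphi(b_k\cdot x+\beta_k)$ with $c_k\in\R^{w_2}$, and let $r$ be the sum of the terms with $b_k\perp V$. Choose a representative $v_s$ of $s$ that is orthogonal to none of the other $b_k$. At $x=tv_s+y$, the arguments of these other terms tend to $\pm\infty$ as $t\to\infty$. Replacing $\varphi$ by its asymptotes gives
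\[
h(tv_s+y)=r(y)+L_{s,t}(y)+o(1),
\]
uniformly on $Y$, where $L_{s,t}$ is affine, and constant if $\varphi$ is bounded. The head $\Phi$ is uniformly continuous, and $f(tv_s+y)\to f_{V,s}(y)$ uniformly on $Y$ by \eqref{eq:limit}. We can thus take $L_s:=L_{s,t}$ for large $t$.
\end{proof}

That tame networks of fixed size are not universal on a cube is known; see for instance \cite{Yarotsky}. We need a bound which only counts the inputs of the head, however many weights it has. It comes from a standard tube estimate (cf.\ \cite{YC}), whose short proof we include. Write $S^\epsilon:=S+[-\epsilon,\epsilon]^D$ for $S\subseteq\R^D$.

\begin{lem}\label{lem:tube}
For every definable family of null sets $S\subseteq\R^D$ there is a constant $C$ such that $\vol(S^\epsilon\cap[0,1]^D)\leq C\epsilon$ for all $S$ in the family and all $\epsilon>0$.
\end{lem}
\begin{proof}
Put $S_k:=S+[-\epsilon,\epsilon]^k\times\{0\}^{D-k}$. The intersections of $S_{k-1}$ with the lines parallel to the $k$-th axis form a definable family, with $S$, $\epsilon$ and the line as parameters. Each of them therefore has at most $M$ components, for some fixed $M$. Passing from $S_{k-1}$ to $S_k$ adds length at most $2M\epsilon$ on each line, and hence volume at most $2M\epsilon$ in the cube. As $S_0$ is null, $C=2MD$ will do.
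\end{proof}

For the rest of this section put $N:=N(A)$, and let $H=H_{j_0}$ have chambers $s^1,\ldots,s^N$. To $f\in\fS_A$ we associate the curve
\[
\gamma_f:[0,1]\to\R^N,\qquad\gamma_f(y):=\Big(f_{H,s^i}\big(y\,a_{j_0}/\|a_{j_0}\|^2\big)\Big)_{i=1}^N.
\]
As noted before Lemma \ref{lem:faces}, every continuous curve arises in this way.

\begin{proof}[Proof of Theorem \ref{thm:general}, part 1]
Put $D:=N+1$, and for $m\in\N$ define
\[
I_m:=[2^{-m},2^{1-m}]\times[0,2^{-m}]^N,\qquad\epsilon_m:=2^{-m}\vol(I_m).
\]
Choose a finite $\epsilon_m$-net of $I_m$ that consists of interior points with distinct first coordinates. Let $\gamma$ be piecewise linear on $[2^{-m},2^{1-m}]$ and zero at both ends, with its graph lying in $I_m$ and passing through the net. With $\gamma(0):=0$, the curve $\gamma$ is continuous on $[0,1]$. Its graph $\Gamma$ satisfies $I_m\subseteq\Gamma^{\epsilon_m}$ for all $m$. Choose $f$ with $\gamma_f=\gamma$.

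Fix an admissible $\varphi$ and a shape with $w_2<N$. Consider the sets
\[
S=\Big\{\big(y,\Phi(r+L_1(y)),\ldots,\Phi(r+L_N(y))\big)~\Big|~y\in\R,~r\in\R^{w_2}\Big\}\subseteq\R^D,
\]
where $\Phi$ ranges over the heads of this shape and the $L_i$ over the affine maps $\R\to\R^{w_2}$. They form a definable family, and they are null because $1+w_2<D$. Let $C$ be the constant of Lemma \ref{lem:tube}.

Suppose that $f\in\overline{\cN_\varphi(\R^n;w_2,\ldots,w_l)}$. For each $m$, Lemma \ref{lem:shared} gives a member $S$ of the family with $\Gamma\subseteq S^{\epsilon_m}$, and so $I_m\subseteq S^{2\epsilon_m}$. Hence $\vol(I_m)\leq2C\epsilon_m$, that is, $2^m\leq2C$. This fails for large $m$.
\end{proof}

\subsection{The hyperbolic tangent}

For $\tanh$ and two hidden layers, Lemma \ref{lem:shared} becomes algebraic after the substitution $\rho_q=e^{2r_q}$. It says that if $f\in\fS_A$ is at distance less than $\epsilon$ from $\cN_{\tanh}(\R^n;w)$, then there is a map $\Psi:(0,\infty)^w\to\R^N$ of the form
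\begin{equation}\label{eq:Psi}
\Psi_i(\rho)=c_0+\sum_{q=1}^wc_q\,\frac{u_{iq}\rho_q-1}{u_{iq}\rho_q+1}\qquad(u_{iq}>0)
\end{equation}
such that every point of $\gamma_f$ is at distance less than $\epsilon$ from the range of $\Psi$, in the maximum norm. For the explicit example we combine this with a look at complex singularities, a technique used for $\tanh$ networks in \cite{Fefferman}.

\begin{proof}[Proof of Theorem \ref{thm:tanh}]
\emph{Part 1.} Let $w<N$, and choose $m$ with $\binom{m+N}{N}>\binom{mNw+w}{w}$. If $Q$ is a polynomial of degree at most $m$ in $N$ variables, then
\[
Q(\Psi(\rho))\prod_{i,q}(u_{iq}\rho_q+1)^m
\]
is a polynomial of degree at most $mNw$ in $w$ variables, depending linearly on $Q$. By comparing dimensions, each $\Psi$ satisfies $Q\circ\Psi=0$ for some such $Q$ whose coefficient vector has norm one. If $f$ were in the closure, we could let $\epsilon\to0$ and pass to a convergent subsequence of these polynomials. This would give a nonzero $Q$ with $Q\circ\gamma_f=0$.

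The coordinates of $\gamma_f(y)$ are $\tanh(\tanh(\alpha_i+\xi))$, where $\xi=2^{-j_0}\tanh y$ and the numbers $\alpha_i=\sum_{j\neq j_0}2^{-j}s^i_j$ are distinct. These coordinates are M\"obius transforms of
\[
\chi_i(\xi):=\exp\big(2\tanh(\alpha_i+\xi)\big).
\]
So the $\chi_i$ would be algebraically dependent on a real interval, and hence on the complex plane with their singularities removed.

Take a minimal dependent subfamily and a member $\chi_i$ of it. At $\xi_0=-\alpha_i+\pi\sqrt{-1}/2$ this member has an essential singularity, while all other $\chi_{i'}$ are holomorphic. By minimality, $\chi_i$ is a root of a polynomial whose coefficients are holomorphic near $\xi_0$ and whose leading coefficient is not identically zero. Then $|\chi_i(\xi)|$ is bounded by a power of $|\xi-\xi_0|^{-1}$ near $\xi_0$, which is impossible at an essential singularity.

\emph{Part 2.} Choose $f$ with $\|f\|_\infty=1$ such that $\gamma_f$ visits every point of $\{\pm1\}^N$. Suppose that $w\leq N$ and that $f$ is at distance less than $1$ from $\cN_{\tanh}(\R^n;w)$. Then some $\Psi$ as in \eqref{eq:Psi} realises all $2^N$ vectors of nonzero signs. Each $\Psi_i$ has the sign of the polynomial $\Psi_i(\rho)\prod_q(u_{iq}\rho_q+1)$, of degree at most $w$. By Warren's theorem \cite{Warren}, $N\geq w$ polynomials of degree at most $d$ in $w$ variables realise at most $(4edN/w)^w$ vectors of nonzero signs. Hence $2^N\leq(4eN)^w$.
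\end{proof}

\section{Second layers with as many nodes as chambers}

We turn to the upper bounds. The first lemma applies the familiar device of differentiating an activation function with respect to its weights \cite{Pinkus}, along a curve in place of a line. We write $[t^w]$ for the $w$-th Taylor coefficient at $t=0$.

\begin{lem}\label{lem:coefficient}
Let $\psi=\varphi$ be smooth, or let $\psi=\exp$ and $\varphi$ have an exponential tail. For all $\beta\in\R$ and $w\in\N$, the polynomial
\[
B(z_1,\ldots,z_w):=[t^w]\,\psi(\beta+z_1t+\cdots+z_wt^w)
\]
costs $w$ nodes.
\end{lem}
\begin{proof}
Forward differences give, locally uniformly in $z$,
\[
B(z)=\lim_{\delta\to0}\frac1{w!\,\delta^w}\sum_{q=0}^w(-1)^{w-q}\binom wq\,\psi\Big(\beta+\sum_{i=1}^w(q\delta)^iz_i\Big).
\]
The term $q=0$ is constant, and each of the other terms costs one node.
\end{proof}

Next comes the basis theorem announced in the introduction. Let $\cP_M$ be the space of real polynomials of degree less than $M$. Given polynomials $p_j^+,p_j^-$ and a sign vector $s\in\{\pm1\}^k$, write
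\[
p^s:=\prod_{j=1}^kp_j^{s_j}.
\]
For $S\subseteq\{\pm1\}^k$, let $b_j(S)$ be the number of $s\in\{\pm1\}^{j-1}$ such that both $(s,1)$ and $(s,-1)$ are initial segments of elements of $S$.

\begin{lem}\label{lem:basis}
For every nonempty $S\subseteq\{\pm1\}^k$ there are polynomials $p_j^\pm$ of degree at most $b_j(S)$, with $p_j^\pm(0)=1$, such that $(p^s)_{s\in S}$ is a basis of $\cP_{\#S}$.
\end{lem}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $S'$ be the set of initial segments of length $k-1$. Put $M:=\#S'$ and $b:=b_k(S)$, so that $\#S=M+b$. Choose $p_j^\pm$ for $j<k$ such that $(p^s)_{s\in S'}$ is a basis of $\cP_M$. If $b=0$, take $p_k^\pm=1$.

Otherwise let $E^\pm$ be the span of the $p^s$ with $(s,\pm1)\in S$. The space $E^+\cap E^-$ has dimension $b$. We can therefore choose distinct nonzero reals $t_1,\ldots,t_b$ such that no nonzero element of $E^+\cap E^-$ vanishes at all of them. If $p_k^+$ and $p_k^-$ both equal $\prod_i(1-t/t_i)$, then the linear map
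\begin{equation}\label{eq:injective}
\cP_{M-b}\to\cP_M/E^+\oplus\cP_M/E^-,\qquad Q\mapsto\big(p_k^-Q+E^+,~p_k^+Q+E^-\big)
\end{equation}
is injective. Now move the roots of $p_k^-$ slightly, so that $p_k^+$ and $p_k^-$ become coprime while \eqref{eq:injective} stays injective.

Suppose that $p_k^+Q^+=p_k^-Q^-$ with $Q^\pm\in E^\pm$. By coprimality, $Q^+=p_k^-Q$ and $Q^-=p_k^+Q$ for some $Q\in\cP_{M-b}$, and injectivity forces $Q=0$. Thus $p_k^+E^+\cap p_k^-E^-=\{0\}$. The $M+b$ products $p^s$ with $s\in S$ are therefore linearly independent, and they lie in $\cP_{M+b}$.
\end{proof}

Until the end of the proof of Theorem \ref{thm:main} we put $w:=R(K-1,n-1)$ and compute in the ring $\R[t]/(t^{w+1})$. Let $\fm$ be the ideal generated by $t$, and let $\lambda:=[t^w]$. The maps $\exp:\fm\to1+\fm$ and $\log:1+\fm\to\fm$ are polynomial and mutually inverse. The pairing $(U,\zeta)\mapsto\lambda(U\zeta)$ identifies $\fm$ with the dual of $\R[t]/(t^w)\cong\cP_w$. By Lemma \ref{lem:coefficient}, the function $\lambda\circ\exp$ on $\fm\cong\R^w$ costs $w$ nodes.

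\begin{prop}\label{prop:vertices}
The following map is surjective:
\[
\Theta:\fm^{K+1}\to\R^{\Sigma(\R^n)},\qquad\Theta(z_0,\ldots,z_K)(s):=\lambda\Big(\exp\Big(z_0+\sum_{j=1}^Ks_jz_j\Big)\Big).
\]
\end{prop}
\begin{proof}
The substitution $t\mapsto ct$ multiplies $\Theta$ by $c^w$. It thus suffices to show that the image is a neighbourhood of $0$. We do so by finding a zero of $\Theta$ at which its derivative is surjective.

Put $d_j:=R(j-1,n-2)$ for $j<K$, and $d_K:=0$. Pascal's rule gives $R(j,n-1)=R(j-1,n-1)+R(j-1,n-2)$, whence
\begin{equation}\label{eq:degrees}
d_1+\cdots+d_K=w-1.
\end{equation}
Let $\Pi$ be the affine space of families $p=(p_j^\pm)_{j\leq K}$ with $\deg p_j^\pm\leq d_j$ and $p_j^\pm(0)=1$. By \eqref{eq:degrees}, all products $p^s$ lie in $\cP_w$. For a subspace $V$ and $0\leq m\leq K$ put
\[
\Sigma_m(V):=\big\{(\sgn(a_j\cdot v))_{j\leq m}~\big|~v\in V\big\}\cap\{\pm1\}^m.
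\]
We consider two properties of $p\in\Pi$.
\begin{itemize}
\item[$(\mathrm I_m)$] The polynomials $p^s$ with $s\in\Sigma_{m-1}(H_m)$ are linearly independent.
\item[$(\mathrm S_m)$] Every real function on $\Sigma_m(\R^n)$ has the form $s\mapsto\lambda\big(p^s(\zeta_0+\sum_{j\leq m}s_j\zeta_j)\big)$ with $\zeta_0,\ldots,\zeta_m\in\fm$.
\end{itemize}
Each says that a matrix depending polynomially on $p$ has full rank. So if it holds for one $p$, it holds on a dense open subset of $\Pi$.

We first establish $(\mathrm I_m)$ for $1\leq m\leq K$. Let $S:=\Sigma_{m-1}(H_m)$ and $j<m$. If $(s,1)$ and $(s,-1)$ are initial segments of length $j$ of elements of $S$, then the segment joining corresponding points of $H_m$ crosses $H_j$, so that $s\in\Sigma_{j-1}(H_m\cap H_j)$. As $H_m\cap H_j$ has dimension $n-2$, we get $b_j(S)\leq d_j$. Lemma \ref{lem:basis} now provides a $p\in\Pi$ with $(\mathrm I_m)$.

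We establish $(\mathrm S_m)$ by induction, $(\mathrm S_0)$ being clear. Choose $p$ with $(\mathrm S_{m-1})$ and $(\mathrm I_m)$. Neither property involves $p_m^\pm$, so we may take $p_m^\pm=1$. Let $F$ be a function on $\Sigma_m(\R^n)$. The elements of $\Sigma_{m-1}(\R^n)$ that have two extensions in $\Sigma_m(\R^n)$ are exactly those of $\Sigma_{m-1}(H_m)$. By $(\mathrm I_m)$ there is a $\zeta_m\in\fm$ with
\[
2\lambda(p^s\zeta_m)=F(s,1)-F(s,-1)\qquad(s\in\Sigma_{m-1}(H_m)).
\]
Then $F(s,s_m)-s_m\lambda(p^s\zeta_m)$ depends only on $s\in\Sigma_{m-1}(\R^n)$. Applying $(\mathrm S_{m-1})$ to it proves $(\mathrm S_m)$.

Finally, take $p$ with $(\mathrm S_K)$ and put
\[
z_0:=\tfrac12\sum_{j=1}^K(\log p_j^++\log p_j^-),\qquad z_j:=\tfrac12(\log p_j^+-\log p_j^-).
\]
Then $\exp(z_0+\sum_js_jz_j)=p^s$. This polynomial has degree less than $w$, so $\Theta(z)=0$. Property $(\mathrm S_K)$ says precisely that the derivative of $\Theta$ at $z$ is surjective.
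\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $z\in\fm^{K+1}$ \emph{regular} if, for every flat $V\neq\R^n$, the elements
\[
U_s:=\exp\Big(\sum_{j\notin J(V)}s_jz_j\Big)\qquad(s\in\Sigma(V))
\]
are linearly independent modulo $t^w$. There are at most $w$ of them, by \eqref{eq:chambers} and \eqref{eq:Cover}. For $z_j=2^jt$ they have the form $e^{\alpha_st}$ with distinct $\alpha_s$, and are independent by Vandermonde's determinant. Regularity is again a polynomial rank condition, so the regular $z$ are dense.

Let $f\in\fS_A$. By Proposition \ref{prop:vertices}, there are regular $z$ for which $\Theta(z)$ is arbitrarily close to $f$ on $\Sigma(\R^n)$. After an arbitrarily small change of $f$, we may thus assume that $f=\Theta(z)$ on $\Sigma(\R^n)$ with $z$ regular. Let $\cU$ be the set of functions $\lambda\circ\exp\circ\,h$, where
\[
h=z_0+\sum_{j=1}^K\tau_jz_j+\sum_{V\neq\R^n}h_V\circ P_{V^\perp},\qquad h_V\in C_0(V^\perp,\fm),
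\]
and the last sum runs over flats. Then $\cU\subseteq\fS_A$, and $\cU\subseteq\overline{\cN_\varphi(\R^n;w)}$ by Lemma \ref{lem:cost}. The elements of $\cU$ agree with $f$ on $\Sigma(\R^n)$. By Proposition \ref{prop:adjust}, the bound \eqref{eq:main} follows once we show that $\cU$ is adjustable.

Fix $u=\lambda\circ\exp\circ\,h\in\cU$, a flat $V\neq\R^n$, and functions $g_s\in C_0(V^\perp)$. By Lemma \ref{lem:faces},
\[
\exp h([V,s,y])=U_s\,G(y),
\]
where $G:V^\perp\to1+\fm$ is bounded, continuous and independent of $s$. Its pointwise inverse is bounded too, since inversion on $1+\fm$ is polynomial. By regularity there are $\zeta_s\in\fm$ with $\lambda(U_s\zeta_{s'})=\delta_{ss'}$. Put
\[
\eta(y):=G(y)^{-1}\sum_{s\in\Sigma(V)}g_s(y)\zeta_s.
\]
Then $\log(1+\eta)\in C_0(V^\perp,\fm)$. Adding it to $h_V$ produces a $u'\in\cU$ with
\[
u'_{V,s}=\lambda\big(U_sG(1+\eta)\big)=u_{V,s}+g_s.
\]
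By Lemma \ref{lem:faces}, nothing changes on the faces of flats $V'\not\subseteq V$. So $\cU$ is adjustable.

In general position, equality follows from \eqref{eq:Cover} and part 1 of Theorem \ref{thm:general}.
\end{proof}

\subsection{Arbitrary arrangements}

For special arrangements, $N(A)$ can be much smaller than $R(K-1,n-1)$. One spare node then turns the problem into a linear one.

\begin{proof}[Proof of Theorem \ref{thm:general}, part 2]
Only the upper bound remains. Put $N:=N(A)\geq2$. After a reflection, we may assume that the horizontal asymptote is at $+\infty$.

The derivatives of $\varphi$ are definable, hence eventually monotone. Given the asymptotes, it follows that $\varphi'\to0$ at $+\infty$, and $\varphi^{(k)}\to0$ at both ends for $k\geq2$. As $\varphi$ is analytic and not a polynomial, each derivative has a discrete definable, hence finite, set of zeros. Since $\varphi^{(N)}\in C_0(\R)$, the function $\varphi^{(N+1)}$ has a zero. Let $\beta$ be its largest zero. Then $\varphi^{(k)}(\beta)\neq0$ for $1\leq k\leq N$, because otherwise repeated use of Rolle's theorem on $[\beta,\infty]$ would give a larger one.

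Take $B$ from Lemma \ref{lem:coefficient}, with this $\beta$, with $\psi=\varphi$ and $w=N+1$. We have $B(\xi,0,\ldots,0)=0$, and so, locally uniformly,
\[
\lim_{\delta\to0}\delta^{-1}B(\xi,\delta\eta_{N-1},\ldots,\delta\eta_0)=\sum_{k=0}^{N-1}\frac{\varphi^{(k+1)}(\beta)}{k!}\,\xi^k\eta_k.
\]
By rescaling the $\eta_k$, we see that $\sum_{k<N}\xi^k\eta_k$ costs $N+1$ nodes. By Lemma \ref{lem:cost}, it suffices to find an $\ell=\sum_jc_j\tau_j$ such that
\[
\cU:=\cM+\ell\cM+\cdots+\ell^{N-1}\cM
\]
equals $\fS_A$.

We choose $c_1,\ldots,c_K$ successively, in such a way that $\ell_m(s):=\sum_{j\leq m}c_js_j$ is injective on $\{\pm1\}^m$, and the functions $\ell_m^k$ and $s_j\ell_m^k$ ($k<N$, $j\leq m$) span all functions on $\Sigma_m(\R^n)$. This is trivial for $m=0$. Suppose it holds for $m-1$, and let $F$ be a function on $\Sigma_m(\R^n)$. Since $\#\Sigma_{m-1}(H_m)\leq N$, some $Q\in\cP_N$ satisfies $2Q(\ell_{m-1}(s))=F(s,1)-F(s,-1)$ on $\Sigma_{m-1}(H_m)$. Then $F-s_mQ(\ell_{m-1})$ is a function on $\Sigma_{m-1}(\R^n)$. Hence the spanning property holds with $c_m=0$. It persists for small $c_m\neq0$, and such $c_m$ also make $\ell_m$ injective.

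With this $\ell$, every function on $\Sigma(\R^n)$ is the restriction of an element of $\cU$. It remains to check that $\cU$ is adjustable. On the faces of a flat $V\neq\R^n$ we have $\ell_{V,s}(y)=\alpha_s+r(y)$, with distinct numbers $\alpha_s$ and a bounded continuous $r$. Given $g_s\in C_0(V^\perp)$, expand
\[
\sum_{s\in\Sigma(V)}g_s(y)\prod_{s'\neq s}\frac{\xi-\alpha_{s'}-r(y)}{\alpha_s-\alpha_{s'}}=\sum_{k=0}^{N-1}\xi^k\eta_k(y),
\]
which is possible by \eqref{eq:chambers}. The $\eta_k$ lie in $C_0(V^\perp)$. By Lemma \ref{lem:faces}, adding $\sum_k\ell^k\,(\eta_k\circ P_{V^\perp})$ makes the required adjustment. Proposition \ref{prop:adjust} gives $\cU=\fS_A$.
\end{proof}

\section{A wide third layer allows a narrow second layer}\label{sct:third}

In Theorem \ref{thm:general} the layers after the second may be large, but they may not grow with the accuracy. We close by showing that without this restriction the optimal width of the second layer lies between $n-2$ and $n$. The map $\mu$ below is a version of the moment map of toric geometry \cite[Section 4.2]{Fulton}.

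\begin{thm}\label{thm:third}
Let $\varphi$ be admissible and bounded.
\begin{enumerate}
\item For $n\geq2$, the union over $w_3\in\N$ of the sets $\cN_\varphi(\R^n;n,w_3)$ is dense in $\fS(\R^n)$.
\item For $n\geq4$, there is an $f\in\fS(\R^n)$ with $\|f\|_\infty=1$ that is at distance $1$ from every $\cN_\varphi(\R^n;w_2,\ldots,w_l)$ with $w_2\leq n-3$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Part 1.} It suffices to approximate $f\in\fS_A$ for an arrangement $A$. We claim that $\mu(\xi):=\sum_j\xi_ja_j$ is injective on $X$. Suppose that $\tau(x_k)\to\xi$, $\tau(x'_k)\to\xi'$ and $\mu(\xi)=\mu(\xi')$. Then
\[
\sum_{j=1}^K(\xi_j-\xi'_j)\,a_j\cdot(x_k-x'_k)=0\qquad(k\in\N).
\]
As $\tanh$ is increasing, each term with $\xi_j\neq\xi'_j$ is positive for large $k$. So $\xi=\xi'$.

Let $I$ be an open interval on which $\varphi$ is injective. Scaling and translating $\mu\circ\tau$, we obtain an $h\in\cM^n$ that maps $X$ injectively into $I^n$. By Tietze's theorem, $f=G\circ\varphi\circ h$ for some $G\in C_0(\R^n)$. Now approximate first $G$ by \eqref{eq:C0}, and then $h$ by Lemma \ref{lem:cost}.

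\emph{Part 2.} Let $A$ consist of the standard basis vectors $e_3,\ldots,e_n$ and of $n-2$ pairwise independent vectors in the plane $V$ spanned by $e_1,e_2$. Then $V$ is a flat with $2(n-2)$ chambers, from which we pick distinct $s^3,\ldots,s^n$. Let $Y$ be the boundary of the cube $[-1,1]^{n-2}\subseteq V^\perp$. Choose $f\in\fS_A$ with $\|f\|_\infty=1$ and $f_{V,s^i}(y)=y_i$ on $Y$.

If $\|f-\Phi\circ h\|_\infty<1$, then Lemma \ref{lem:shared} gives $|y_i-\Phi(r(y)+L_i)|<1$ on $Y$, with constant vectors $L_i$. As $Y$ is a sphere of dimension $n-3\geq w_2$, the Borsuk--Ulam theorem supplies a $y\in Y$ with $r(y)=r(-y)$. For $i$ with $|y_i|=1$, the number $\Phi(r(y)+L_i)$ is then both positive and negative, a contradiction.
\end{proof}

\begin{remark}
Definability cannot be dropped from the lower bounds. Maiorov and Pinkus \cite{MP} constructed a strictly increasing analytic sigmoid for which one fixed architecture is dense in $C([0,1]^n)$. Using it to approximate $G$ in the proof above yields a single shape, with $w_2=n$, that is dense in $\fS(\R^n)$.
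\end{remark}

\section{Open questions}

Theorem \ref{thm:general} leaves one node undecided for arrangements that are not in general position. We do not know whether $W_{\tanh}(A)=N(A)$ always holds.

For ReLU we have proved only the lower bound. Both constructions rely on curvature of the activation function, and the exact width for a piecewise linear one may be different.

At a fixed relative error, Theorems \ref{thm:general} and \ref{thm:tanh} place the worst-case width for $\tanh$ between $N/\log_2(4eN)$ and $N+1$, where $N=N(A)$. It would be interesting to know whether the logarithm can really be saved.

Finally, our approximants attain the optimal second layer by letting the first layer and the weights grow, and we have estimated neither. Such estimates would show how much a few additional second-layer nodes are worth.

\begin{thebibliography}{99}
\bibitem{BKP} G. Brightwell, C. Kenyon, H. Paugam-Moisy, Multilayer neural networks: one or two hidden layers?, \emph{Advances in Neural Information Processing Systems} 9 (1996) 148--154.
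\bibitem{CWW} Z. Cheng, L.-L. Wang, Z. Wang, Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity, arXiv:2609.35628 (2026).
\bibitem{CW} B. Chu, B. Weinkove, The minimal width of neural networks and immersions of real projective space, arXiv:2610.20229 (2026).
\bibitem{Cover} T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, \emph{IEEE Trans. Electron. Comput.} EC-14 (1965) 326--334.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{ES} R. Eldan, O. Shamir, The power of depth for feedforward neural networks, \emph{Conference on Learning Theory} (2016) 907--940.
\bibitem{Fefferman} C. Fefferman, Reconstructing a neural net from its output, \emph{Rev. Mat. Iberoamericana} 10 (1994) 507--555.
\bibitem{Fulton} W. Fulton, \emph{Introduction to Toric Varieties}, Princeton University Press, 1993.
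\bibitem{HS} B. Hanin, M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278 (2017).
\bibitem{KCB} S. Khalife, H. Cheng, A. Basu, Neural networks with linear threshold activations: structure and algorithms, \emph{Math. Program.} 206 (2024) 333--356.
\bibitem{KL} P. Kidger, T. Lyons, Universal approximation with deep narrow networks, \emph{Conference on Learning Theory} (2020) 2306--2327.
\bibitem{MP} V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, \emph{Neurocomputing} 25 (1999) 81--91.
\bibitem{NS} A. Neufeld, P. Schmocker, Universal approximation results for neural networks with non-polynomial activation function over non-compact domains, arXiv:2410.14759 (2024).
\bibitem{NWNG} H. D. Nguyen, J. Westerhout, T. Nguyen, X. Guo, Whole-space approximation and regression with ReLU networks, arXiv:2612.13351 (2026).
\bibitem{vN} T. D. H. van Nuland, Noncompact uniform universal approximation, \emph{Neural Networks} 173 (2024) 106181.
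\bibitem{Pinkus} A. Pinkus, Approximation theory of the MLP model in neural networks, \emph{Acta Numerica} 8 (1999) 143--195.
\bibitem{Safran} I. Safran, Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks, arXiv:2608.23877 (2026).
\bibitem{Speissegger} P. Speissegger, The Pfaffian closure of an o-minimal structure, \emph{J. Reine Angew. Math.} 508 (1999) 189--211.
\bibitem{WQ} M.-X. Wang, Y. Qu, Approximation capabilities of neural networks on unbounded domains, \emph{Neural Networks} 145 (2022) 56--67.
\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968) 167--178.
\bibitem{Yarotsky} D. Yarotsky, Elementary superexpressive activations, \emph{International Conference on Machine Learning} (2021), arXiv:2102.10911.
\bibitem{YC} Y. Yomdin, G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer, 2004.
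\end{thebibliography}

\medskip
\noindent\textbf{Acknowledgement of sources.} The inductions of Section 5, which add one hyperplane at a time and match the jump across it, follow the deletion--restriction argument of A. N. Varchenko and I. M. Gel'fand, Heaviside functions of a configuration of hyperplanes, \emph{Funct. Anal. Appl.} 21 (1987) 255--270.

\end{document}
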